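# What survives noising: a sharp threshold for discrete diffusions on Markov random fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** Discrete diffusions can learn a low-order Markov random field (MRF) on $[S]^D$ from polynomially many samples, but the score network known to achieve this has width exponential in $D$. We determine when this cost is necessary. The answer depends on the flip ratio $R$, the largest factor by which changing one coordinate can change a probability. For pairwise fields and every even $S$, there is a sharp threshold at $R=e^2$. Below it, every noised law is uniformly close to an MRF of order $O(\log D)$, and a polynomial-size score network can be learned in polynomial time. Above it, there are bounded-degree fields, samplable in nearly linear time, whose noised law has Kullback–Leibler divergence $\Omega(D)$ from every MRF of order at most $cD$. If exponentially hard local one-way functions exist, some such fields also force every network of size $e^{cD}$ to have score risk $\Omega(D)$. For interaction order $d$, the same transition occurs at $\log R\asymp 1/d$. The proof of this last fact rests on a zero-free disk of optimal order for the partition function of a Lipschitz potential, with no summability condition on its interactions.

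## 1. Introduction

Discrete diffusion models generate categorical data by learning to reverse a noising chain (Austin et al., 2021; Campbell et al., 2022; Lou et al., 2024). If $q^\star$ is the target law on $[S]^D$ and $q_t$ is its noised version, the reverse chain is determined by the scores $q_t(y)/q_t(x)$ of neighboring states. These must be represented by a network and learned from data.

Kumar and Deb (2026) studied targets that are MRFs of order $d$ with flip ratio at most $R$. Their pinning decomposition expresses $q_t$ as a mixture over the set of coordinates that the noise has left untouched. From it they obtain a weight-sharing network with polynomially many free parameters, and an error of order $\mathrm{poly}(D)\,S^d/n$ from $n$ samples. The network sums over all unpinned coordinates, however, and its width is roughly $(S+1)^D$.

This leaves two questions. Does $q_t$ keep an approximate low-order factorization? Can the exponential width be avoided? We show that both answers change at the same point. For pairwise fields and even $S$, the worst-case behavior is as follows.

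| | $R<e^2$ | $R>e^2$ |
|---|---|---|
| Order needed to approximate $q_t$ | $O(\log D)$ | $\Omega(D)$ |
| Size of an accurate score network | $\mathrm{poly}(D)$ | $e^{\Omega(D)}$ |

Only the lower right entry uses a complexity assumption. The targets in the right column are easy to sample, so the difficulty is created by the noise.

### 1.1. Contributions

1. *Loss of low-order structure.* Above the threshold, noising for a constant time can turn a bounded-degree field into a law at divergence $cD$ from every MRF of order $cD$. Every score model whose logarithm has order at most $cD$ then has linear risk (Theorem 2). Both statements are unconditional.

2. *Necessity of exponential width.* Under Assumption 1, networks of size $e^{cD}$ have linear risk above the threshold (Theorem 4). The width in the construction of Kumar and Deb is then optimal up to the constant in the exponent.

3. *A zero-free disk for Lipschitz potentials.* If $f$ has order $d$ and Lipschitz constant one, then $\mathbb E_pe^{zf}\ne0$ for $|z|\le1/(300d)$, for every alphabet and every product law $p$ (Theorem 5). The order $1/d$ is optimal. This gives low-order approximations of every $q_t$ (Theorem 1).

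4. *An efficient end-to-end method.* Below the threshold, polynomial-size networks suffice (Theorem 3). After a polynomial burn-in, a polynomial-time method attains expected divergence $O((DS)^d/n)$ (Theorem 6).

### 1.2. Literature review

Van Enter et al. (2002) showed that independent spin flips can destroy the Gibbs property of a low-temperature Ising measure. Their result concerns discontinuities of conditional probabilities at exceptional configurations. Theorem 2 instead gives an extensive divergence from all models of up to linear order. Asadi (2026) studies the loss of the nearest-neighbor Markov property along a diffusion path, and Kumar et al. (2026) use locally indistinguishable laws as an obstruction to learning.

Mei and Wu (2023) obtain small score networks for graphical models by unrolling inference algorithms, and our upper bound on size follows that idea. Ghio et al. (2024) and Bhatt et al. (2026) study phase transitions along the denoising path in random models. Gupta et al. (2024) use one-way functions to prove hardness of posterior sampling. The closest lower bound is that of Risteski and Vuong (2026), who prove that learning to sample Ising models is hard just beyond the spectral threshold. Their targets are hard to sample even when the parameters are known, whereas ours are easy. Encoding bits by the phases of a gadget is due to Sly (2010), and Galanis et al. (2024) use mean-field gadgets for this purpose.

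Barvinok and Barvinok (2021) proved a sharp zero-free region for quadratic polynomials on the Boolean cube under a Lipschitz condition. Their cubic result, and the higher-order result of Barvinok (2024), instead bound the sum of the strengths of all interactions at a site. For $d\ge3$ this sum can grow with $D$ while the Lipschitz constant stays bounded. Theorem 5 needs only the Lipschitz constant. Markov and Bernstein inequalities were applied to bounded functions on the cube by Filmus et al. (2016).

### 1.3. Organization

Section 2 sets up the problem, Section 3 describes the efficient method, and Section 4 states the results. The appendices contain the proofs.

### 1.4. Notation

A function on $[S]^D$ has *order* at most $k$ if it is a sum of functions of at most $k$ coordinates. Its Lipschitz constant in Hamming distance is $\mathrm{Lip}(f)$, and $\operatorname{osc}f=\max f-\min f$. The state $x^{i\to a}$ has coordinate $i$ set to $a$, while $x\oplus_ia$ and $x\ominus_ia$ shift that coordinate by $\pm a$ modulo $S$. We write $H$ for entropy, $h$ for binary entropy, and $\delta_a$ for a point mass. Throughout, $d\ge2$ and $M=(DS)^d$.

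## 2. Problem formulation

### 2.1. Targets

Let $\mathcal M(d,R)$ be the set of positive laws $q^\star$ on $[S]^D$ such that $\log q^\star$ has order at most $d$ and $\mathrm{Lip}(\log q^\star)\le\log R$. We call a family of targets *easy* if it has the following three properties.

- Its interaction graphs have bounded degree.
- Each target is a product of potentials with values in $[0,1]$, as Kumar and Deb require.
- Each target can be sampled to total variation error $\varepsilon$ in $O(D\log(D/\varepsilon))$ operations.

### 2.2. The forward chain and the score

At time $t$, each coordinate is independently *pinned* to its initial value with probability $e^{-t}$ and is otherwise uniform. Let $p^y$ be the product law with factors $e^{-t}\delta_{y_i}+(1-e^{-t})\mathrm{Unif}[S]$. Then

$$q_t(y)=\mathbb E_{x\sim p^y}[q^\star(x)].\tag{2.1}$$

If $\mu_{t,y}\propto q^\star p^y$ is the posterior law of the initial state, the score is

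$$s_t^\star(y\oplus_ia,y)=\frac{q_t(y\oplus_ia)}{q_t(y)}=\mathbb E_{x\sim\mu_{t,y}}\frac{q^\star(x\oplus_ia)}{q^\star(x)}\in[R^{-1},R].\tag{2.2}$$

Candidate scores $s$ also take values in $[R^{-1},R]$. Clipping to this range never increases the score entropy risk

$$\mathcal L(s)=\int_0^T\mathcal L_t(s)\,dt,\qquad \mathcal L_t(s)=\frac1S\,\mathbb E_{x\sim q_t}\sum_{i=1}^D\sum_{a=1}^{S-1}\Big(s_t-s_t^\star-s_t^\star\log\frac{s_t}{s_t^\star}\Big)(x\oplus_ia,x).$$

We use three facts from Appendix D of Kumar and Deb (2026). For any initial law,

$$\mathcal L_t(s)=\mathbb E_{q_t}G_t^s+\frac{d}{dt}H(q_t),\qquad G_t^s(x)=\frac1S\sum_{i,a}\big[s_t(x\oplus_ia,x)-1-\log s_t(x,x\ominus_ia)\big],\tag{2.3}$$

and

$$D\log S-H(q_t)\le e^{-t}D\log S.\tag{2.4}$$

If the flip ratio is at most $R$, the output law $p_T$ of their $\tau$-leaping sampler with mesh $\Delta$ satisfies

$$\mathrm{KL}(q^\star\|p_T)\le\mathcal L(s)+e^{-T}D\log S+\Delta\big(\tfrac32TD^2R+D\log R\big).\tag{2.5}$$

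### 2.3. Neural score model

A score network is a ReLU network with input $(x,t)$ and one output for each neighbor of $x$. Its *size* is the sum of its depth, its number of nonzero weights and biases, and $\log(1+B)$, where $B$ bounds their magnitudes. A shared weight is counted at every position where it occurs, so size measures the cost of evaluation.

## 3. Method

### 3.1. From a potential to a score network

Given the coefficients of an order-$d$ potential $f$, fix a fine grid of times in $[0,T]$. At each grid time, estimate (2.2) for the law proportional to $e^f$ by independent runs of Glauber dynamics on the posterior, each started at $y$. Draw the random bits once and freeze them. The resulting Boolean circuits, interpolated linearly in time, form a ReLU network.

### 3.2. Score estimation and sampling

Let $\phi(x)$ be the vector of indicators $\mathbf 1\{x_A=a\}$ with $1\le|A|\le d$ and $a\in\{2,\dots,S\}^A$. Its length is

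$$P=\sum_{j=1}^d\binom Dj(S-1)^j\le M.$$

Every positive order-$d$ law has the form $q_\theta\propto e^{\langle\theta,\phi\rangle}$. The method has three steps.

1. Compute $\widetilde\theta$ by one pass of averaged projected stochastic gradient descent on the negative log pseudolikelihood (Besag, 1975), over $[-2^d,2^d]^P$.
2. Approximately maximize the likelihood over $\|\theta-\widetilde\theta\|_\infty\le1/(4P)$, estimating gradients by Glauber dynamics. Call the result $\widehat\theta$.
3. Convert $\langle\widehat\theta,\phi\rangle$ to a network, clip its outputs to $[R^{-1},R]$, and run $\tau$-leaping.

## 4. Theoretical results

Let $k_d$ be the largest odd integer smaller than $d$. Thus $k_2=1$, and $k_d\ge d-2$ in general.

### 4.1. The order of the noised law

**Theorem 1 (Low order survives).** *Let $q^\star\in\mathcal M(d,R)$, where either $d=2$ and $R<e^2$, or $\log R\le1/(600d)$. For every $t>0$ and $0<\varepsilon\le1/2$, there is a law $\widetilde q$ such that $\log\widetilde q$ has order at most $Cd\log(D/\varepsilon)$ and*

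$$\max_y|\log q_t(y)-\log\widetilde q(y)|\le\varepsilon.$$

*The constant $C$ depends only on $R$ in the first case and is absolute in the second.*

**Theorem 2 (Low order is lost).** *Let $S$ be even and $\log R>2/k_d$. There are constants $c,t,T_0>0$ and easy targets $q^\star\in\mathcal M(d,R)$, for infinitely many $D$, with the following properties.*

*(i) If $\log\widetilde q$ has order at most $cD$, then $\mathrm{KL}(q_t\|\widetilde q)\ge cD$.*

*(ii) If $T\ge T_0$ and every map $x\mapsto\log s_\tau(x\oplus_ia,x)$ has order at most $cD$, then $\mathcal L(s)\ge cD$.*

Part (ii) covers every architecture in which each output sees at most $cD$ coordinates, whatever its depth and width. By (2.3), the constant score $s\equiv1$ has risk at most $D\log S$. The lower bound therefore has the largest possible order.

### 4.2. Score approximation

**Theorem 3 (Polynomial size).** *Let $q^\star\in\mathcal M(d,R)$, where either $d=2$ and $R\le e^2$, or $\log R\le1/(600d)$. For $T\ge1$ and $0<\varepsilon\le1$, some score network of size $(MT/\varepsilon)^{O(1)}$ approximates $s^\star$ within $\varepsilon$, uniformly over all states and all $t\in(0,T]$.*

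A superpolynomial lower bound needs a complexity assumption. Indeed, if $\mathsf{NP}\subseteq\mathsf{P/poly}$, approximate counting (Stockmeyer, 1983) gives polynomial-size networks for every fixed $d$ and $R$.

**Assumption 1 (Exponentially hard local functions).** There are constants $r,\kappa>0$ and, for all large $\ell$, a map $F:\{0,1\}^\ell\to\{0,1\}^{\ell'}$ with $\ell'\le r\ell$ in which each output depends on at most $r$ inputs. For uniform $U$, every circuit of size at most $e^{\kappa\ell}$ finds a preimage of $F(U)$ with probability at most $e^{-\kappa\ell}$.

Goldreich (2000) proposed candidates for such maps, and Applebaum (2017) studies assumptions of this form.

**Theorem 4 (Exponential size).** *Suppose Assumption 1 holds, $S$ is even, and $\log R>2/k_d$. There are constants $c,T_0>0$ and easy targets $q^\star\in\mathcal M(d,R)$, for infinitely many $D$, such that for $T\ge T_0$ every score network of size at most $e^{cD}$ has $\mathcal L(s)\ge cD$.*

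On these targets, the networks of Kumar and Deb reach small risk with polynomially many free parameters, polynomial depth, and polynomial $\log B$. By Theorem 4, any such network has exponential width. Weight sharing thus saves exponentially many parameters above the threshold, but it cannot make evaluation efficient.

### 4.3. Proof technique

Equation (2.1) identifies $q_t(y)$ with a partition function. The $j$th Taylor coefficient of $\log\mathbb E_{p^y}e^{zf}$ has order at most $jd$ in $y$. Theorem 1 therefore reduces to the absence of zeros.

**Theorem 5 (Zero-free disk).** *Let $f:[S]^D\to\mathbb R$ have order at most $d$ and $\mathrm{Lip}(f)\le1$. For every product law $p$,*

$$\mathbb E_pe^{zf}\ne0\qquad\text{for all complex }z\text{ with }|z|\le\frac1{300d}.$$

No radius larger than $2/k_d$ is possible, since the proof of Theorem 1 would then contradict Theorem 2.

The proof of Theorem 5 alternates two operations. First, a Gibbs average under $p$ is written as a convex combination of Gibbs averages under complex products that lie closer to point masses. Second, a polynomial growth estimate compares those complex products with real ones. The losses are summable because they shrink as the products approach point masses.

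For the lower bounds, we store the wires of a local Boolean map in bistable blocks, using much larger blocks for the outputs. At a suitable constant time, almost no input block contains a pinned coordinate, while almost every output remains readable. Accurate denoising would then invert the map. When the map is linear and expanding, its outputs have an entropy deficit that no low-order statistic detects.

### 4.4. Sampling guarantees

**Theorem 6 (End-to-end rate).** *Let $q^\star$ satisfy the conditions of Theorem 3. There is an absolute constant $C$ such that for $n\ge M^C$, the method of Section 3, with $T=\log(nD\log S)$ and $\Delta=1/(nTD^2)$, runs in time polynomial in $n$ and satisfies*

$$\mathbb E\,\mathrm{KL}(q^\star\|p_T)\le CP/n.$$

*Remark (Scope).* The threshold is exact for $d=2$ and even $S$. For $d\ge3$ we locate $\log R$ only up to an absolute factor. Theorem 1 does not cover the endpoint $R=e^2$. Our network lower bounds concern the score risk, and they do not exclude a correct sampler driven by a network that is far from the score.

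## Appendix A. Zero-free regions

A *complex product* is a tuple $p=(p_1,\dots,p_D)$ of vectors in $\mathbb C^S$, each summing to one. Put $\mathbb E_pg=\sum_xg(x)\prod_ip_i(x_i)$. If $g$ has order at most $k$, this is a polynomial of degree at most $k$ in $p$. Write

$$Z_f(p)=\mathbb E_pe^{zf},\qquad\langle g\rangle_f=\mathbb E_p[ge^{zf}]/Z_f(p).$$

Fix a coordinate $j$, and let $Z_a$ be $Z_f(p)$ with $p_j$ replaced by $\delta_a$. Set $g(x)=f(x^{j\to a})-f(x^{j\to b})$ and $f_\theta(x)=f(x^{j\to b})+\theta g(x)$. For $\theta\in[0,1]$, the function $f_\theta$ obeys the same order and Lipschitz bounds as $f$, and $\|g\|_\infty\le\mathrm{Lip}(f)$. If no $Z_{f_\theta}(p)$ vanishes, then

$$Z_a/Z_b=e^\psi,\qquad\psi=z\int_0^1\langle g\rangle_{f_\theta}\,d\theta.\tag{A.1}$$

### A.1. Proof of Theorem 5

Let $\eta=1/(100d)\le1/200$. Let $\mathcal F$ contain the real functions of order at most $d$ with $\mathrm{Lip}(f)\le1$. Let $\mathcal G$ contain the complex functions of order at most $d$ with $\|g\|_\infty\le1/\eta$. Call $p$ *$z$-good* if

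$$\mathbb E_p[(1-zg)e^{zf}]\ne0\qquad\text{for all }f\in\mathcal F,\ g\in\mathcal G.$$

The class $\mathcal G$ is closed under multiplication by complex numbers of modulus at most one. Hence $p$ is $z$-good exactly when $Z_f(p)\ne0$ and $|z\langle g\rangle_f|<1$ for all $f$ and $g$. In that case (A.1) holds with $|\psi|\le\eta$.

Let $\Omega_\sigma$ be the set of product laws with $1-\sum_ap_i(a)^2\le\sigma^2$ for every $i$. Thus $\Omega_0$ consists of point masses, and $\Omega_1$ contains all product laws. Define

$$\varrho(\sigma)=\inf\{|z|:\text{some }p\in\Omega_\sigma\text{ is not }z\text{-good}\},\qquad\Lambda(\sigma)=\log\frac{\eta}{\varrho(\sigma)}.$$

At a point mass the expectation is $(1-zg(x))e^{zf(x)}$, so $\varrho(0)=\eta$. For fixed $D$ and $S$, the sets $\mathcal G$, $\Omega_\sigma$, and $\mathcal F$ modulo constants are compact. Consequently $\varrho(1)>0$, and $\varrho(\sigma)\to\eta$ as $\sigma\to0$. The function $\Lambda$ is therefore bounded, nondecreasing, constant on $[1,\infty)$, and tends to zero at zero.

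For $0<\sigma\le1$, let $\mathcal T_\sigma$ be the set of vectors

$$\delta_b+\sum_a\pi(a)\,\omega_a^2\,(\delta_a-\delta_b),\qquad|\operatorname{Re}\omega_a|\le\sigma/4,\quad|\operatorname{Im}\omega_a|\le3\eta\sigma,\tag{A.2}$$

where $b\in[S]$ and $\pi$ is a probability vector. This set contains every point mass.

**Lemma A.1 (Convex decomposition).** *If every element of $\mathcal T_\sigma^D$ is $z$-good, then so is every $p\in\Omega_\sigma$.*

*Proof.* We show by induction on $j$ that a product is $z$-good whenever its first $j$ factors are $p_1,\dots,p_j$ and its other factors lie in $\mathcal T_\sigma$. The case $j=0$ is the hypothesis.

For the inductive step, fix $f$, $g$, and all factors except the $j$th. The product is $z$-good whenever that factor lies in $\mathcal T_\sigma$. In particular, (A.1) gives $|Z_a/Z_b-1|\le e^\eta-1$. Let $Z=\sum_ap_j(a)Z_a$. Then $|Z/Z_b-1|\le(e^\eta-1)(1-p_j(b))$. Hence $Z\ne0$, and $w_b=Z_b/Z$ satisfies

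$$|w_b^{\pm1}-1|\le1.01\eta\,(1-p_j(b)).$$

Put $v(a)=p_j(a)(1-p_j(a))$ and $\gamma=\sum_av(a)\le\sigma^2$. If $\gamma=0$, then $p_j\in\mathcal T_\sigma$ and we are done. Otherwise let $u(a)=p_j(a)(w_a-1)$, so that $\sum_au(a)=0$ and $|u(a)|\le1.01\eta\,v(a)$. Define

$$m^b=\Big(1-\frac\gamma{18}\Big)\delta_b+\frac v{18}+u,\qquad\beta_b=\frac{p_j(b)-v(b)/18}{1-\gamma/18}.$$

Each $m^b$ sums to one, $\beta$ is a probability vector, and

$$\sum_b\beta_bm^b(a)=p_j(a)w_a.\tag{A.3}$$

Set $c_b=\sum_am^b(a)/w_a$, so that $|c_b-1|\le1.02\eta$, and put $p^b(a)=m^b(a)/(w_ac_b)$. For $a\ne b$ we can write $p^b(a)=v(a)\xi_a/18$, with

$$|\xi_a-1|\le\frac{(1+18.18\eta)(1+1.01\eta)}{1-1.02\eta}-1\le21\eta.$$

The principal square root satisfies $|\sqrt{\xi_a}-1|\le12\eta$. Taking $\pi=v/\gamma$ and $\omega_a=\sqrt{\gamma\xi_a/18}$ in (A.2) shows that $p^b\in\mathcal T_\sigma$.

Let $g_a$ be the Gibbs average of $g$ when the $j$th factor is $\delta_a$. With factor $p^b$ the Gibbs average is $\sum_am^b(a)g_a$, and with factor $p_j$ it is $\sum_ap_j(a)w_ag_a$. By (A.3), the latter is a convex combination of the former. The inequality $|z\langle g\rangle_f|<1$ is therefore preserved. ∎

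**Lemma A.2 (Return to real products).** *Let $X$ be standard Cauchy and $V=0.36+0.022|X|$. Every $p\in\mathcal T_\sigma^D$ is $z$-good whenever*

$$|z|<\eta\exp\big(-0.12\sigma-\mathbb E\Lambda(\sigma V)\big).$$

*Proof.* If $Q$ is a polynomial of degree at most $N$, then $e^{iN\theta}Q(\sin\theta)$ is bounded and analytic in the upper half-plane. The Poisson inequality at $\theta=iu$ gives

$$\log|Q(i\sinh u)|\le Nu+\mathbb E\log|Q(\sin(uX))|.\tag{A.4}$$

Take $u=6\eta\sigma$. In every factor (A.2) of $p$, replace $\omega_a$ by

$$\omega_a(\zeta)=\operatorname{Re}\omega_a+\zeta\,\frac{\operatorname{Im}\omega_a}{\sinh u}.$$

This defines a quadratic curve $p(\zeta)$ with $p(i\sinh u)=p$. At $\zeta=\sin(uX)$, the numbers $\omega_a(\zeta)$ are real and

$$|\omega_a(\zeta)|\le\sigma/4+\min\{1/2,\ 3\eta\sigma|X|\}\le1.$$

Each factor is then a probability vector with mass at most $\max_a\omega_a(\zeta)^2$ outside $b$. Since $1-\sum_ap_i(a)^2\le2(1-p_i(b))$, we obtain $p(\zeta)\in\Omega_{\sigma V}$.

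Fix $f$ and $g$, and expand

$$\frac1{\mathbb E_{p(\zeta)}[(1-zg)e^{zf}]}=\sum_{j\ge0}Q_j(\zeta)z^j.$$

The denominator has constant term one, and its coefficient of $z^j$ has degree at most $2jd$ in $\zeta$. Hence $\deg Q_j\le2jd$.

By compactness and Cauchy's estimate on $|z|=\varrho(1)/2$, the quantities $j^{-1}\log|Q_j(\zeta)|$ are uniformly bounded above for $\zeta\in[-1,1]$. At $\zeta=\sin(uX)$ their limit superior is at most $-\log\varrho(\sigma V)$. The reverse Fatou lemma and (A.4) now give

$$\limsup_j\frac1j\log|Q_j(i\sinh u)|\le2du-\mathbb E\log\varrho(\sigma V).$$

Since $2du=0.12\sigma$, the reciprocal series converges in the stated disk. The denominator has no zero there. ∎

The two lemmas imply

$$\Lambda(\sigma)\le0.12\sigma+\mathbb E\Lambda(\sigma V),\qquad0<\sigma\le1.$$

As $\mathbb E\sqrt{|X|}=\sqrt2$, we have $\mathbb E\sqrt V\le0.6+\sqrt{0.044}<0.81$. Let $A=\sup_{\sigma>0}(\Lambda(\sigma)-\sqrt\sigma)$. This is finite and equals the supremum over $(0,1]$. On that interval,

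$$\Lambda(\sigma)-\sqrt\sigma\le A-0.07\sqrt\sigma.$$

Every maximizing sequence must therefore tend to zero, which forces $A=0$. Thus $\varrho(1)\ge\eta/e>1/(300d)$, and every product law is $z$-good in the disk of Theorem 5. ∎

### A.2. Pairwise potentials

The next lemma extends the argument of Barvinok and Barvinok (2021) to arbitrary alphabets.

**Lemma A.3.** *For each $L<2$ there is an open rectangle containing $[0,1]$ on which $Z_f(p)\ne0$, for every product law $p$ and every real $f$ of order at most two with $\mathrm{Lip}(f)\le L$.*

*Proof.* Choose $\alpha>1$ with $\alpha L<2$. Then choose $\vartheta\in(0,1)$ and $\beta>0$ with $\alpha L\tan(\vartheta/2)+2\beta L\le\vartheta$. Let $|\operatorname{Re}z|<\alpha$ and $|\operatorname{Im}z|<\beta$.

Call a coordinate free if its factor is not a point mass. We prove two claims, for all $f$, by induction on the number of free coordinates: $Z_f(p)\ne0$, and at each nonfree coordinate the numbers $Z_a$ make pairwise angles at most $\vartheta$.

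With no free coordinate, the first claim is clear. At a free coordinate $i$, the inductive hypothesis places the nonzero numbers $Z_a$ in a sector of opening $\vartheta$, so again $Z_f(p)\ne0$. For $w_+,w_-$ in such a sector, Lemma 2.2 of Barvinok and Barvinok (2021) gives

$$\Big|\frac{w_+-w_-}{w_++w_-}\Big|\le\frac1{\cos(\vartheta/2)}\le2,\qquad\Big|\operatorname{Im}\frac{w_+-w_-}{w_++w_-}\Big|\le\tan\frac\vartheta2.$$

These bounds apply to the Gibbs average of any $\pm1$-valued function of $x_i$. By convexity they apply to all functions of $x_i$ with values in $[-1,1]$. They hold trivially when $i$ is not free.

The function $g$ in (A.1) has order at most one. Write $g=g_0+\sum_ig_i(x_i)$ with $\max g_i=-\min g_i$. Then $|g_0|+\sum_i\|g_i\|_\infty=\|g\|_\infty\le L$, and so

$$|\operatorname{Im}\psi|\le\alpha L\tan(\vartheta/2)+2\beta L\le\vartheta.$$

This proves the second claim. ∎

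### A.3. Proof of Theorem 1

Let $f=\log q^\star-\log q^\star(1,\dots,1)$, so that $\|f\|_\infty\le2D$. By Lemma A.3 or Theorem 5, $\mathbb E_{p^y}e^{zf}$ has no zero in a bounded simply connected domain containing $[0,1]$. This domain is a rectangle depending only on $R$, or the disk $|z|<2$.

Let $\varphi$ map the unit disk conformally onto the domain, with $\varphi(0)=0$ and $\varphi(r)=1$ for some $r\in(0,1)$. Expand

$$\log\mathbb E_{p^y}e^{\varphi(w)f}=\sum_{j\ge1}a_j(y)w^j.$$

The real part is at most $CD$, so Carathéodory's inequality gives $|a_j(y)|\le2CD$. Each $a_j$ is a polynomial of degree at most $jd$ in $p^y$, and hence has order at most $jd$ in $y$.

Evaluate at $w=r$, truncate after $O(\log(D/\varepsilon))$ terms, and take real parts. By (2.1), this approximates $\log q_t$, up to an additive constant, within $\varepsilon/2$. Exponentiating and normalizing costs at most another $\varepsilon/2$. ∎

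## Appendix B. Proofs of the lower bounds

### B.1. Storing a local map in an MRF

Call $F:\{0,1\}^\ell\to\{0,1\}^{\ell'}$ *$r$-local* if output $j$ is a function of a designated nonempty set $\Gamma(j)$ of at most $r$ inputs, and every input lies in between one and $r$ of these sets. Then $\ell/r\le\ell'\le r\ell$. For a set $V$ of outputs, write $\Gamma(V)=\bigcup_{j\in V}\Gamma(j)$.

**Proposition B.1.** *Fix an even $S$, parameters with $\log R>2/k_d$, an integer $r$, and $\delta\in(0,1/2)$. There are constants $t,C$ such that every $r$-local $F$ yields an easy target $q^\star\in\mathcal M(d,R)$ with $\ell\le D\le C\ell$ and the following properties.*

*The coordinates include disjoint blocks of size at most $C$, one for each input and each output. Let $X\sim q^\star$, and let $Y$ be its noised version at time $t$. Each input block of $X$ determines one bit of a string $U\in\{0,1\}^\ell$. There is a random variable $\Xi$, which determines a set $\mathcal E$ of outputs, such that:*

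*(a) $H(\Xi)\le\delta\ell$ and $\mathbb E|\mathcal E|\le\delta\ell$.*

*(b) Given $\Xi$, the bits of $U$ in $\Gamma(\mathcal E)$ are fixed, and the others are independent and uniform.*

*(c) Given $(\Xi,U)$, the vector $Y$ splits into independent blocks of size at most $C$. The block of an output $j\notin\mathcal E$ has law $\nu^{F_j(U)}$. The laws of all other blocks depend only on $\Xi$.*

*(d) The fixed laws $\nu^0,\nu^1$ have equal entropy, and some test distinguishes them with both error probabilities at most $\delta$.*

Treating noisy observations as a few exact probes is an idea from leakage-resilient cryptography (Duc et al., 2014). Here the pinned coordinates are the probes.

*Proof.* We take a large odd integer $N$, independent of $\ell$. Until $N$ is fixed, constants depend only on $S,d,R,r$.

*Bistable blocks.* Let $\chi:[S]\to\{\pm1\}$ take each value equally often. For a block $x$, let $\bar x$ be the average of the $\chi(x_i)$. Write $k=k_d$, and choose $\lambda$ with $1<\lambda k\le3/2$ and $2\lambda<\log R$. Since $k$ is odd,

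$$\Phi(m)=\lambda\int_0^m\sin(k\arcsin u)\,du$$

is an even polynomial of degree $k+1\le d$, and $|\Phi'|\le\lambda$ on $[-1,1]$. Let $\nu_N(x)\propto e^{N\Phi(\bar x)}$ on $[S]^N$.

Put $\Psi(m)=\Phi(m)+h((1+m)/2)$. Then

$$\Psi'(\sin\theta)=\lambda\sin k\theta-\operatorname{artanh}(\sin\theta).$$

This is negative for $\lambda\le\theta<\pi/2$. On $[0,\lambda]$ it is strictly concave, and it vanishes at zero with slope $\lambda k-1>0$. Hence $\Psi$ has exactly two maximizers $\pm m_*$, and both are nondegenerate.

Call a block *typical* if $\big||\bar x|-m_*\big|\le N^{-1/4}$. The standard entropy bounds on binomial coefficients show that, under $\nu_N$ or $\nu_{N^5}$, a block is atypical with probability at most $e^{-c\sqrt N}$. The *bit* of a block is $\mathbf 1\{\bar x>0\}$. An involution of $[S]$ that reverses $\chi$ preserves both laws, preserves typicality, and reverses the bit.

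*The target.* Compute each output $j$ by its own circuit of boundedly many NAND gates. Different circuits share only input wires. A gate with inputs $a,b$ and output $1-o$ has penalty

$$ab-2(a+b)o+3o,$$

which is zero if the gate is correct and at least one otherwise. Let $E_j$ be the sum of the penalties in circuit $j$.

Give each output wire a block of size $N^5$. Give every other wire a block of size $N$, which we call an *inner* block. With $K=N^{1/8}$, define

$$q^\star(x)\propto\prod_v\nu_{|x_v|}(x_v)\prod_jw_j(x),\qquad w_j(x)=\exp\Big[-KE_j\Big(\big(\tfrac{1+\bar x_v/m_*}2\big)_v\Big)\Big],$$

where $v$ ranges over wires and $|x_v|$ is the block size. This law has order at most $d$. Its log flip ratio is at most $2\lambda+O(K/N)\le\log R$. Let $U$ list the bits of the input blocks.

Let $I_j$ be the indicator that all blocks of circuit $j$, including its inputs, are typical and that their bits form a correct computation. We always have $|\log w_j|\le CK$. Moreover, for some $\epsilon=O(N^{-1/8})$:

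- If $I_j=1$, then $|\log w_j|\le\epsilon$.
- If all blocks are typical but the computation is wrong, then $w_j\le e^{\epsilon-K}$.

Given all other blocks, a block is atypical with probability at most $e^{O(K)-c\sqrt N}$. Given typical inputs, compare each wrong bit pattern on the remaining wires of circuit $j$ with the correct pattern, using the involution. This bounds the probability of typical blocks with a wrong computation by $O(e^{-K})$. Hence $\Pr(I_j=0)=O(e^{-K})$.

*The side information.* Given $X$, place each $j$ in a set $J$ independently with probability $1-e^{-\epsilon}I_j/w_j$. Then $\Pr(j\in J)=O(N^{-1/8})$, and the joint law of $(X,J)$ is proportional to

$$\prod_v\nu_{|x_v|}(x_v)\prod_{j\notin J}e^{-\epsilon}I_j\prod_{j\in J}(w_j-e^{-\epsilon}I_j).\tag{B.1}$$

Take $t=2\log N$, so that each coordinate is pinned with probability $N^{-2}$. Put $j\in\mathcal E$ if $j\in J$ or some inner block of circuit $j$ contains a pinned coordinate. Then $\Pr(j\in\mathcal E)=O(N^{-1/8})$. Let $\Xi$ record:

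- the set $J$;
- the positions and values of the pinned coordinates in inner blocks;
- the averages $\bar X_v$ of the inner blocks of all circuits in $\mathcal E$.

An average takes at most $N+1$ values. Subadditivity of entropy gives

$$H(\Xi)\le O(\ell N^{-1/8}\log N)+O(\ell N\cdot N^{-2}\log N).$$

This proves (a) for large $N$.

In (B.1), blocks interact only through their averages. After conditioning on $\Xi$, the output block of each $j\in\mathcal E$ is therefore independent of all other blocks. The circuits outside $\mathcal E$ impose only typicality and correctness. By the involution, all values of the input bits outside $\Gamma(\mathcal E)$ receive equal weight. This proves (b).

Given $(\Xi,U)$, the output blocks with $j\notin\mathcal E$ are independent. Each has law $\nu_{N^5}$ conditioned to be typical with bit $F_j(U)$. Let $\nu^0,\nu^1$ be the noised versions of these two laws. In the inner blocks of $Y$, the pinned values are specified by $\Xi$ and the other coordinates are independent and uniform. This proves (c).

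The involution exchanges $\nu^0$ and $\nu^1$. A typical output block produces a noisy average whose mean has the correct sign and modulus at least $m_*N^{-2}/2$. By Hoeffding's inequality, the sign test errs with probability at most $e^{-m_*^2N/8}$. This proves (d).

*Fast sampling.* Sum out the blocks other than the inputs. Circuit $j$ leaves a factor between $e^{-CK}$ and $e^{CK}$. When its inputs are typical, this factor is $(1+o(1))2^{-g_j}$ as $N\to\infty$, where $g_j$ is its number of gates.

Resample the input blocks in cyclic order from their conditional laws. Each has at most $b=r^2$ neighbors. For any fixed $\epsilon'>0$ and large $N$, an update is typical with probability at least $1-\epsilon'$. If all neighbors are typical, its law also dominates $(1-\epsilon')\nu_N(\cdot\mid\text{typical})$. We can therefore drive the updates by independent random seeds, each *lucky* with probability $1-\epsilon'$, so that two things hold. A lucky update is always typical, and when its neighbors are typical its value depends only on its seed.

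The *predecessors* of an update are the latest updates of its neighbors. Run two copies with the same seeds. They agree at any lucky update whose predecessors are all lucky, and a disagreement at an update requires one at a predecessor. A disagreement after $L+1$ sweeps thus gives a backward chain of $L$ updates, each of which is unlucky or has an unlucky predecessor. At most $(b+1)L$ seeds are involved, and at least $L/(b+1)$ are unlucky. For small $\epsilon'$, the probability that such a chain exists is at most

$$\ell\,b^L\,2^{(b+1)L}(\epsilon')^{L/(b+1)}\le\ell\,2^{-L}.$$

So $O(\log(\ell/\varepsilon))$ sweeps suffice. Given the inputs, the circuits are independent and have bounded size, so they are sampled in linear time.

*Normalization.* Now fix $N$. The interaction graph has bounded degree, and $q^\star\propto\exp\sum_Af_A$ with $|A|\le d$ and $B:=\sum_A\|f_A\|_\infty=O(\ell)$. Add independent uniform coordinates until $D\ge3B$. This preserves (a)–(d). The potentials $\exp(f_A-\|f_A\|_\infty)$ lie in $[0,1]$, and their product has total mass at least $2^De^{-2B}\ge1$. Dividing one potential by this mass gives the required representation. ∎

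### B.2. Proof of Theorem 2

For suitable constants $r_0\ge4$ and $\gamma\in(0,1)$, and all large $\ell$, there is a biregular graph with $\ell$ inputs and $4\ell$ outputs of degree $r_0$ such that

$$|\Gamma(V)|\ge\tfrac34r_0|V|\qquad\text{for every set }V\text{ of at most }\gamma\ell\text{ outputs}.$$

A random biregular graph has this property (Sipser and Spielman, 1996). Let $F_j$ be the parity of the inputs in $\Gamma(j)$, and apply Proposition B.1 with a small $\delta$. Let $\mathcal A$ be the event $r_0|\mathcal E|\le\gamma\ell/2$. Its probability is at least $1-2r_0\delta/\gamma$.

*A law with the same low-order marginals.* We use expansion correction, as in Benabbas et al. (2012). Fix a value of $\Xi$ for which $\mathcal A$ holds, and put $A=\Gamma(\mathcal E)$. Let $B$ be a largest set of outputs with

$$|B|\le\gamma\ell,\qquad|\Gamma(B)\setminus A|\le\tfrac12r_0|B|.$$

Expansion gives $|B|\le4|A|/r_0\le\gamma\ell/2$. Set $A'=A\cup\Gamma(B)$.

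Let $V$ be disjoint from $B$, with $1\le|V|\le\gamma\ell/2$. Maximality of $B$ gives $|\Gamma(V)\setminus A'|>r_0|V|/2$. Some input outside $A'$ is therefore read by exactly one output in $V$, and the parity of the outputs in $V$ is unbiased given $(\Xi,U_{A'})$. It follows that, under this conditioning, any $\gamma\ell/2$ outputs outside $B$ are independent and uniform. The outputs in $B$ are fixed.

Define $Y'$ by the rule in Proposition B.1(c), with one change: on $\mathcal A$, replace the bits $F_j(U)$ for $j\notin B$ by fresh uniform bits. Then $Y$ and $Y'$ have the same marginal on every set of at most $\gamma\ell/2$ coordinates.

*The entropy gap.* Let $H_0=H(Y\mid\Xi,U)$. Then

$$H(Y)\le H_0+\delta\ell+\ell\log2.$$

Since $\nu^0$ and $\nu^1$ have equal entropy, $H_0$ is also the entropy of $Y'$ given $\Xi$, $U$, and the fresh bits. On $\mathcal A$, at least $3\ell$ outputs lie outside $B\cup\mathcal E$. By (d) and Fano's inequality, each of their blocks has mutual information at least $\log2-h(\delta)$ with its fresh bit. Hence

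$$H(Y')\ge H(Y'\mid\Xi,U)\ge H_0+3\ell\,(1-2r_0\delta/\gamma)(\log2-h(\delta)).$$

For small $\delta$, we conclude that $H(Y')-H(Y)\ge\ell$.

*Part (i).* If $\log\widetilde q$ has order at most $\gamma\ell/2$, then

$$\mathrm{KL}(q_t\|\widetilde q)=-\mathbb E\log\widetilde q(Y')-H(Y)\ge H(Y')-H(Y)\ge\ell\ge D/C.$$

*Part (ii).* For $\tau\ge t$, let $q'_\tau$ be the law of $Y'$ noised for a further time $\tau-t$. It has the same marginals as $q_\tau$ on sets of at most $\gamma\ell/2$ coordinates.

Choose a constant $T_0>t$ with $e^{-T_0}D\log S\le\ell/4$. Choose a polynomial of constant degree $L\ge1$ that approximates the exponential on $[-\log R,\log R]$ within $\ell/(8DT_0)$. If $\log s_\tau$ has order at most $\gamma\ell/(2L)$, then $G_\tau^s$ is within $\ell/(8T_0)$ of a function of order at most $\gamma\ell/2$.

Apply (2.3) to both $q_\tau$ and $q'_\tau$. The risk under $q'_\tau$ is nonnegative, so

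$$\mathcal L_\tau(s)\ge\frac d{d\tau}\big[H(q_\tau)-H(q'_\tau)\big]-\frac{\ell}{4T_0}.$$

Integrating over $[t,T_0]$ and using (2.4) gives $\mathcal L(s)\ge\ell-\ell/4-\ell/4\ge D/(2C)$. ∎

### B.3. Proof of Theorem 4

We first make the map in Assumption 1 $r$-local, for a larger constant $r$. For a large enough constant cutoff, at most $\kappa\ell/2$ inputs are read by more outputs than the cutoff. Modify the map to treat these inputs as zero. Then attach a dummy constant output to each unread input, and discard outputs that read nothing.

An inverter for the new map inverts the old one whenever the zeroed bits of $U$ happen to vanish. So circuits of size $e^{\kappa\ell/2}$ invert the new map, still denoted $F$, with probability at most $e^{-\kappa\ell/2}$.

Apply Proposition B.1, set $T_0=t$, and suppose that a network $s$ has $\mathcal L(s)\le\delta\ell$. Start at $y$ and run the reverse chain from time $t$ to time zero, with jump rates $s_\tau(x\oplus_ia,x)/S$. Read the bits of the input blocks at the end, and apply $F$. Let $\widehat P(\cdot\mid y)$ be the law of the result.

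Put $W=F(U)$. By the change-of-measure formula for jump processes, the divergence between the true reverse path and this path, both started from $q_t$, is $\int_0^t\mathcal L_\tau(s)\,d\tau$ (see Lou et al., 2024). Data processing gives

$$\mathbb E[-\log\widehat P(W\mid Y)]\le H(W\mid Y)+\delta\ell.$$

By (a), (c) and (d), testing each output block recovers the bits of $W$ with average error probability at most $(1+r)\delta$. Fano's inequality and concavity give $H(W\mid Y)\le r\ell\,h((1+r)\delta)$. Also $\mathbb E|\Gamma(\mathcal E)|\le r\delta\ell$. For small $\delta$, some value $\xi$ of $\Xi$ therefore satisfies

$$|\Gamma(\mathcal E)|\log2+\mathbb E[-\log\widehat P(W\mid Y)\mid\Xi=\xi]\le\kappa\ell/4.\tag{B.2}$$

Hardwire $\xi$. Given a challenge $w=F(u)$ with $u$ uniform, generate $Y$ by rule (c), which needs only $\xi$ and $w$. Run the reverse chain, and return the bits of the input blocks. With probability $2^{-|\Gamma(\mathcal E)|}$, the string $u$ agrees with $\xi$ on $\Gamma(\mathcal E)$. On that event, (b) shows that $(w,Y)$ has the law of $(W,Y)$ given $\Xi=\xi$. By (B.2) and Jensen's inequality, the procedure finds a preimage with probability at least $e^{-\kappa\ell/4}$.

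It remains to implement the procedure as a circuit. The total jump rate is at most $DR$, so the chain can be simulated by thinning a Poisson clock of that rate. Stopping after $O(D)$ rings changes the success probability by at most $e^{-\kappa\ell}$. A network of size $\Sigma$ is $\exp(\mathrm{poly}(\Sigma,D))$-Lipschitz in its weights and its time input. Rounding weights, times and probabilities to $\mathrm{poly}(\Sigma,D)$ bits thus costs at most another $e^{-\kappa\ell}$.

Fixing the random bits by averaging gives a circuit of size $\mathrm{poly}(\Sigma,D)$ with success probability greater than $e^{-\kappa\ell/2}$. If $\Sigma\le e^{cD}$ for a small enough $c$, this is a contradiction. Hence $\mathcal L(s)>\delta\ell\ge\delta D/C$. ∎

## Appendix C. Proofs for efficient approximation and sampling

### C.1. Posterior sampling

**Lemma C.1.** *Under the conditions of Theorem 3, let $\mu\propto q^\star p$, where $p$ is any positive product law. Glauber dynamics for $\mu$ has spectral gap at least $1/(5D^3)$.*

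*Proof.* Suppose first that $d=2$ and $R\le e^2$. We use path coupling (Levin and Peres, 2017, Chapters 13 and 14). For states that differ only at $j$, write the function $g$ of (A.1), with $f=\log q^\star$, as $g_0+\sum_ig_i(x_i)$. Then $\sum_i\operatorname{osc}g_i\le4$.

The two conditional laws at $i$ differ by the tilt $g_i$. The odds of any event thus differ by a factor at most $e^{\operatorname{osc}g_i}$, so their total variation distance is at most $\tanh(\operatorname{osc}g_i/4)$. By concavity, these distances sum to at most

$$D\tanh(1/D)\le1-1/(5D^2).$$

One update therefore contracts Hamming distance by the factor $1-1/(5D^3)$, which gives the gap.

Now suppose $\log R\le1/(600d)$. We pass from zero-freeness to spectral independence, following the general approach of Anari et al. (2020) and Chen et al. (2021). Fix $j,a,b$. The proof of Theorem 5 and Cauchy's estimate show that

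$$\log(Z_a/Z_b)=\sum_{k\ge1}\psi_k(p),$$

where $Z_a$ is formed with $e^{zf}=q^\star$. Here $\psi_k$ is a polynomial of degree at most $kd$, bounded by $\eta2^{-k}$ on product laws.

For each $i\ne j$, choose a nonempty proper set $A_i\subset[S]$, and put $m_i=2p_i(A_i)-1$. Keep the conditional laws on $A_i$ and on its complement fixed, and move $m_i$ along

$$m_i(\theta)=m_i\cos\theta+(1-m_i^2)\sin\theta\in[-1,1].$$

Along this curve, $\psi_k$ is a trigonometric polynomial of degree at most $kd$. Bernstein's inequality bounds the derivative of $\log(Z_a/Z_b)$ by $\sum_kkd\eta2^{-k}=1/50$.

At $\theta=0$, the curve has twice the velocity of the exponential tilt by $\sum_i\mathbf 1\{x_i\in A_i\}$. The derivative therefore equals $2\sum_{i\ne j}[\mu(x_i\in A_i\mid x_j=a)-\mu(x_i\in A_i\mid x_j=b)]$. Maximizing over the sets gives

$$\sum_{i\ne j}\mathrm{TV}\big(\mu_i(\cdot\mid x_j=a),\mu_i(\cdot\mid x_j=b)\big)\le\tfrac12.$$

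Let $\Pi_i$ be the projection in $L^2(\mu)$ onto centered functions of $x_i$. The nonzero eigenvalues of $\sum_i\Pi_i$ are those of the block operator $(\Pi_j\Pi_i)_{j,i}$. By the last display, its off-diagonal part has norm at most $1/2$ with respect to $\max_i\operatorname{osc}$. Thus every $G$ satisfies

$$\sum_i\operatorname{Var}\mathbb E[G\mid x_i]\le\tfrac32\operatorname{Var}G.$$

Let $C_D$ be the best constant, over all such laws $\mu$, in the inequality $\operatorname{Var}G\le C_D\sum_i\mathbb E\operatorname{Var}(G\mid x_{-i})$. The class is closed under conditioning on a coordinate. Summing the law of total variance over $i$ gives $(D-\tfrac32)C_D\le(D-1)C_{D-1}$. Since $C_1=1$, induction gives $C_D\le D$. The gap is therefore at least $D^{-2}$. ∎

### C.2. Proof of Theorem 3

We prove a version that also serves Theorem 6. Let $\widehat q$ have order at most $d$, with $\operatorname{osc}\log(\widehat q/q^\star)\le1$. Its flip ratio is at most $eR\le e^3$. A variance is an infimum of mean squared deviations, so the gap in Lemma C.1 changes by at most an absolute factor when $\widehat q$ replaces $q^\star$.

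The starting state $y$ has posterior probability at least $\widehat q(y)\ge(eRS)^{-D}$. Glauber dynamics therefore reaches total variation error $\varepsilon$ in $\mathrm{poly}(D,\log S,\log(1/\varepsilon))$ steps. The integrand in (2.2) is bounded by $e^3$. At time zero the score is an explicit ratio.

The forward equation gives $|\partial_t\log\widehat q_t|\le eRD$, so the score is $O(D)$-Lipschitz in $t$. A grid of $O(DT/\varepsilon)$ times thus suffices. By Hoeffding's inequality and a union bound over all $S^D$ states, $\mathrm{poly}(M,T,1/\varepsilon,\log(1/\delta))$ runs make every estimate accurate to $\varepsilon/2$, with probability at least $1-\delta$. As in Adleman (1978), we freeze the random bits and obtain polynomial-size Boolean circuits.

ReLU units compute one-hot encodings of integer inputs and Boolean gates exactly. The hat functions $\beta_k(t)\in[0,1]$ of the time grid are also ReLU networks. For an output bit $o$ of a circuit,

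$$o\,\beta_k(t)=\max\{0,\ o+\beta_k(t)-1\}.$$

Linear interpolation and the final clipping are therefore exact ReLU operations. The resulting network has polynomial size and is constructed in randomized polynomial time. Taking $\widehat q=q^\star$ proves the theorem. ∎

### C.3. Proof of Theorem 6

Write $q^\star=q_{\theta^\star}$. By Möbius inversion, each coefficient of an order-$d$ function is a signed sum of at most $2^{d-1}$ differences across edges of the Hamming ball of radius $d$ around $(1,\dots,1)$. The analogous expansion holds around any center. In particular, $\|\theta^\star\|_\infty\le2^d$. Note also that $R^d\le e^4$.

*The pilot estimate.* The pseudolikelihood loss is convex, with gradient norm at most $d\sqrt P$. Its excess population risk at $\widetilde\theta$ is $\mathbb E_{q^\star}\mathcal K$, where

$$\mathcal K(x)=\sum_i\mathrm{KL}\big(q^\star(\cdot\mid x_{-i})\,\|\,q_{\widetilde\theta}(\cdot\mid x_{-i})\big).$$

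The standard bound for projected stochastic gradient descent (Nemirovski et al., 2009) gives $\mathbb E_{q^\star}\mathcal K\le M^{O(1)}(\log n)/\sqrt n$, with probability at least $1-n^{-3}$.

A Hamming ball of radius $d$ has $P+1$ points, and their probabilities are within a factor $R^d$ of that of the center. Averaging over the center shows that on some such ball,

$$\mathcal K\le\alpha^2:=(P+1)R^d\,\mathbb E_{q^\star}\mathcal K.$$

Every conditional probability of $q^\star$ is at least $1/(SR)$. Once $SR\alpha\le1/2$, Pinsker's inequality shows that $\log(q_{\widetilde\theta}/q^\star)$ changes by at most $4SR\alpha$ across each edge of this ball. Expanding around its center bounds the global oscillation of this function by $M^{O(1)}\alpha$. Expanding around $(1,\dots,1)$ then gives

$$\|\widetilde\theta-\theta^\star\|_\infty\le M^{O(1)}\alpha\le1/(4P)$$

for $n\ge M^C$. We now work on this event.

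*The likelihood step.* Every $\theta$ in the search box satisfies $\operatorname{osc}\log(q_\theta/q^\star)\le1$, so $q_\theta$ can be sampled in polynomial time with exponentially small error. Projected stochastic gradient descent on the average negative log-likelihood then reaches an optimization error $\epsilon_{\rm opt}$ of mean at most $1/n$, in polynomial time.

Let $\Sigma=\operatorname{Cov}_{q^\star}\phi$, let $\bar\phi$ be the sample mean, and put $\zeta=\|\bar\phi-\mathbb E_{q^\star}\phi\|_{\Sigma^{-1}}$. Then $\mathbb E\zeta^2=P/n$. Throughout the box, $\operatorname{Cov}_{q_\theta}\phi\succeq\Sigma/e$. Writing $\widehat q=q_{\widehat\theta}$, we obtain

$$\frac1{2e}\|\widehat\theta-\theta^\star\|_\Sigma^2\le\mathrm{KL}(q^\star\|\widehat q)\le\zeta\,\|\widehat\theta-\theta^\star\|_\Sigma+\epsilon_{\rm opt}.$$

It follows that $\mathrm{KL}(q^\star\|\widehat q)\le2e\zeta^2+2\epsilon_{\rm opt}$.

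*The score and the sampler.* If $s$ is the exact score of $\widehat q$, the forward equation gives $\mathbb E_{q_t}G_t^s=\frac d{dt}\mathbb E_{q_t}\log\widehat q_t$. By (2.3),

$$\mathcal L_t(s)=-\frac d{dt}\mathrm{KL}(q_t\|\widehat q_t),\qquad\text{so}\qquad\mathcal L(s)\le\mathrm{KL}(q^\star\|\widehat q).$$

Use Appendix C.2 with accuracy $1/(nTD)$ and failure probability $n^{-3}$. Clipping does not increase the risk, and each summand of the risk is $R^2$-Lipschitz in the clipped score. The network therefore adds $O(1/n)$ to the risk.

On either failure event, clipping bounds the risk by $O(TD)$, which contributes $O(1/n)$ in expectation. Hence $\mathbb E\mathcal L(\widehat s)=O(P/n)$. Substituting the stated $T$ and $\Delta$ into (2.5) completes the proof. ∎
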